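# Multiscale Gradient Clustering: The Optimal Trade-off between Iterations and Communication for Non-IID Data Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning methods are usually analyzed by their iteration count and compared in practice by their communication cost. This paper determines which pairs of the two are achievable over non-IID data. We propose *Multiscale Gradient Clustering (MGC)*, a cross-gradient method that samples clusters of agents at several time scales. With $N$ agents, $K$ iterations and $M$ transmitted vectors on a graph of diameter $D$, its expected squared gradient norm is

$$O\Big(\frac1{\sqrt{NK}}+\frac DK+\frac1{(KM)^{1/3}}+\frac{\sqrt{ND}}M\Big).$$

No bound on heterogeneity is needed, and the last term improves when one is available. This contains the $O(1/\sqrt{NK})$ rate stated for Neighborhood Gradient Clustering, which assumes vanishing heterogeneity. For zero-respecting algorithms we prove matching lower bounds, with no logarithmic gap. The two noise terms are optimal on every connected graph, and the other two are optimal on the worst graph of each size and diameter. When the minibatch losses are smooth in mean square, the trade-off disappears: MGC attains the optimal $(NK)^{-2/3}$ rate while sending no more messages than a noiseless problem needs in the worst case.

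## 1 Introduction

When training data is spread over many devices and cannot be pooled, the devices can still learn one model by exchanging vectors with their peers. Two costs then matter: how long training takes and how much is transmitted. Both are harder to control when the local distributions differ, since no single agent's gradient can stand in for that of the network.

Lian et al. (2017) showed that decentralized SGD reaches a squared gradient norm of $O(1/\sqrt{NK})$, a property called linear speedup. Koloskova et al. (2020) and Takezawa et al. (2026) sharpened its dependence on the graph. For non-IID data, Esfandiari et al. (2021) introduced cross-gradients, which evaluate one agent's loss at another agent's model.

Aketi, Kodge and Roy (2022) simplified their use in Neighborhood Gradient Clustering (NGC) and stated the same rate in their Theorem 4.2 and Corollary 4.3. That rate requires the heterogeneity bound to vanish, $\zeta^2=O(1/\sqrt K)$. Its proof also bounds the step size below by a constant, which conflicts with the step size of the corollary for large $K$. NGC sends up to $4|E|K$ vectors on a graph with edge set $E$.

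The iteration count by itself is now well understood. DeTAG (Lu and De Sa, 2021) and MG-DSGD (Yuan et al., 2022) match spectral-gap lower bounds up to logarithms, and Chen et al. (2026) treat unequal variances. Amelie SGD (Tyurin and Richtárik, 2024) aggregates over a spanning tree and attains $O(1/\sqrt{NK}+D/K)$. Tyurin (2026) adds link bandwidths. On heterogeneous data, all these methods involve every agent in every model update.

Total communication has mostly been studied separately. Token methods target it directly, but their heterogeneity-free bounds still cost at least order $N$ messages per gradient-descent step (Hendrikx, 2022; Even, 2023). With a server and exact gradients, PAGE (Li et al., 2021) needs only $\sqrt N$ contacts per step, which Peng et al. (2026) proved optimal for individually smooth losses. Client sampling and data sampling have also been combined in the server setting (Patel et al., 2022; Tyurin et al., 2022). To our knowledge, this literature leaves the joint problem open: *What accuracy can be reached over non-IID data with $K$ iterations and $M$ messages in total?*

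MGC answers this question by separating two reasons for contacting agents. Correcting heterogeneity needs agents from many parts of the graph, but only occasionally. Averaging out noise needs many agents at every step, but they may be close together. MGC therefore samples a few compact groups of agents often and many groups rarely.

**Contributions:**

- We prove a convergence theorem for MGC under weaker assumptions than those of NGC. Any speedup $S\le N$ costs only $O(S)$ additional messages per step (Theorem 4.2). On well-connected graphs, the total can be a factor $\sqrt N$ below that of spanning-tree aggregation.
- We show that with mean-square smooth minibatch losses, full linear speedup costs no additional messages (Theorem 4.4).
- We prove matching lower bounds in terms of noise, heterogeneity, network size and diameter. They include a bound on the product $KM$ that holds on every connected graph (Theorem 4.5).

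## 2 Background

There are $N\ge2$ agents on a connected undirected graph $G$ of diameter $D$. They minimize

$$\mathcal F(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\qquad x\in\mathbb R^d .$$

All agents start from $x_0$, with $\mathcal F(x_0)-\inf\mathcal F\le\Delta$. They know $G$ and the constants in the assumptions, and they share a random seed.

We use the cost model of NGC. In one **iteration**, each agent may draw one minibatch and evaluate its gradient at finitely many models. Two exchanges follow, and in each an agent may send one vector to each neighbor. A **message** is one vector sent over one edge. We write $K$ for the number of iterations and $M$ for the number of messages in the whole network.

An output $\hat x$ is **$\epsilon$-stationary** if $\mathbb E\|\nabla\mathcal F(\hat x)\|^2\le\epsilon^2$. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants.

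## 3 Multiscale Gradient Clustering

An arbitrary agent $o$, called the root, updates the model. The other agents supply two kinds of vectors.

**Cross-Gradient:** For a model $x$ of the root, agent $i$ computes $\nabla F_i(x;\xi)$. This is NGC's data-variant cross-gradient, except that $i$ need not be adjacent to $o$.

**Cross-Gradient Difference:** For two models $x,x'$, agent $i$ computes $\nabla F_i(x;\xi)-\nabla F_i(x';\xi)$ on one minibatch. NGC's model-variant correction has the same form.

### 3.1 The cluster probe

Fix a breadth-first tree rooted at $o$, and list the agents in its depth-first order. A probe has an integer parameter $b\in[1,N]$ and real parameters $S\in[1,N]$ and $B\ge1$. It works as follows.

1. Cut the list into $b$ consecutive *clusters* whose sizes $n_a$ differ by at most one. Cut cluster $a$ into $q_a=\min\{n_a,\lceil N/S\rceil\}$ consecutive *pieces* whose sizes differ by at most one.
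2. Independently in each cluster, select a piece $Q_a$ with probability $|Q_a|/n_a$. Set $\omega_i=n_a/(N|Q_a|)$ for $i\in Q_a$, and $\omega_i=0$ for unselected agents.
3. Send $x$, or the pair $(x,x')$, to the selected agents along the tree built in Appendix A.1.
4. Each selected agent averages its cross-gradient, or its cross-gradient difference, over $\lceil\omega_iB\rceil$ fresh minibatches. The $\omega$-weighted sum is accumulated on the way back to $o$.

Thus $b$ controls the error from heterogeneity, $B$ controls the error from noise, and $S$ controls the running time. When $S=N$, every agent is selected.

### 3.2 The MGC algorithm

> **Algorithm 1: Multiscale Gradient Clustering**
>
> **Input:** $x_0$, number of steps $T$, top level $J$, step size $\eta=1/(6L)$, and parameters $(b_j,S_j,B_j)$ of $\mathrm{Probe}_j$ for $0\le j\le J$.
>
> 1. **for** $t=0,\dots,T-1$ **do**
> 2. $\quad$ let $j\le J$ be the largest integer such that $2^j$ divides $t$
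> 3. $\quad$ **if** $j=J$ **then** $g_t=\mathrm{Probe}_J(x_t)$
> 4. $\quad$ **else** $g_t=g_{t-2^j}+\mathrm{Probe}_j(x_t,x_{t-2^j})$
> 5. $\quad x_{t+1}=x_t-\eta g_t$
> 6. **end**
> 7. Broadcast $\hat x=x_\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$ and drawn in advance.

We call $j$ the *level* of step $t$. The root stores $O(J+1)$ vectors, and the other agents store none between probes. The selections do not depend on the data. They are drawn before training, and redrawn if their message count exceeds twice its expectation.

Several ingredients come from earlier work. Recursive gradient differences are those of SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Nested reference points are due to Zhou et al. (2018), and Arora et al. (2023) use a dyadic version. Tree aggregation appears in Agarwal and Duchi (2011), and stratified cluster sampling is classical. What we add is a probe whose costs for $b$ and for $S$ are additive, and a schedule that meets both budgets at once.

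## 4 Convergence Analysis of MGC

**Assumption 1 - Lipschitz Gradients:** Every $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2 - Bounded Variance:** Minibatches are independent and give unbiased gradients. For all $i$ and $x$,

$$\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \|\nabla f_i(x)-\nabla\mathcal F(x)\|\le\zeta .$$

The value $\zeta=\infty$ is allowed.

**Assumption 3 - Doubly Stochastic Mixing Matrix (optional):** Some symmetric, nonnegative, doubly stochastic $W$, supported on the edges of $G$ and the diagonal, satisfies $\max\{|\lambda_2(W)|,|\lambda_N(W)|\}\le\sqrt\rho<1$.

Write $p=1-\sqrt\rho$ and

$$R=\min\{D,p^{-1/2}\},\qquad T_\epsilon=\frac{L\Delta}{\epsilon^2},\qquad B_\epsilon=\frac{\sigma^2}{\epsilon^2},\qquad H=\min\Big\{\sqrt{NR},\ D\Big(1+\frac\zeta\epsilon\Big)\Big\}.$$

Without Assumption 3, take $R=D$. In both cases $1\le R<N$.

**Lemma 4.1.** *Under Assumptions 1–2, a probe is unbiased for $\nabla\mathcal F(x)$, or for $\nabla\mathcal F(x)-\nabla\mathcal F(x')$. Its mean squared error is at most*

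$$\frac{2\zeta^2}b+\frac{\sigma^2}B\quad\text{(one model)},\qquad \frac{2L^2\|x-x'\|^2}b+\frac{4\sigma^2}B\quad\text{(two models)}.$$

*The first term of each bound is absent if $S=N$. A probe takes $O(D+B/S)$ iterations. It sends at most $3N$ messages, and in expectation*

$$O\big(\min\{bD,\ N^{1/3}(bR)^{2/3}\}+S\big).$$

Appendix A.1 proves the lemma. The parameter $S$ is not multiplied by any distance, which leads to the main theorem.

**Theorem 4.2 (Convergence of MGC).** *Let Assumptions 1–2 hold and let $0<\epsilon^2\le L\Delta$. For every $S\in[1,N]$, MGC can be tuned to deliver an $\epsilon$-stationary point to all agents within budgets*

$$K=O\Big(T_\epsilon\Big(D+\frac{B_\epsilon}S\Big)\Big),\qquad M=O\big(N+T_\epsilon(H+S)\big).$$

*It draws $O(T_\epsilon B_\epsilon+M)$ minibatches in total.*

The proof is in Appendix A.2. For every $S$, the leading sample cost is that of centralized SGD. Speedups up to $H$ do not change the order of the message count. The theorem can also be read as a rate at given budgets.

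**Corollary 4.3.** *For every $K\ge1$ and $M\ge CN$, one can achieve*

$$\mathbb E\|\nabla\mathcal F(\hat x)\|^2=O\Bigg(\sqrt{\frac{L\Delta\sigma^2}{NK}}+\frac{DL\Delta}K+\Big(\frac{L^2\Delta^2\sigma^2}{KM}\Big)^{1/3}+\min\Big\{\frac{\sqrt{NR}\,L\Delta}M,\ \Big(\frac{DL\Delta\zeta}M\Big)^{2/3}+\frac{DL\Delta}M\Big\}\Bigg).$$

For $\sigma>0$ and large $K$, this gives the rate $O(1/\sqrt{NK})$ at any level of heterogeneity. It takes $O(N^{3/2}\sqrt{KL\Delta}/\sigma)$ messages, in place of NGC's $4|E|K$.

Evaluating one minibatch at two models helps further under the following standard condition.

**Assumption 4 - Mean-Square Smoothness:** For all $i,x,y$, $\ \mathbb E\|\nabla F_i(x;\xi)-\nabla F_i(y;\xi)\|^2\le L^2\|x-y\|^2$.

**Theorem 4.4 (Linear speedup at no extra communication).** *Under Assumptions 1, 2 and 4, and for $0<\epsilon^2\le L\Delta$, MGC can be tuned to deliver an $\epsilon$-stationary point to all agents with*

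$$K=O\Big(\frac{\sigma L\Delta}{N\epsilon^3}+\frac{\sigma^2}{N\epsilon^2}+DT_\epsilon\Big),\qquad M=O\big(N+\sqrt{NR}\;T_\epsilon\big).$$

Xin et al. (2021) obtain order $1/(N\epsilon^3)$ iterations with every agent communicating in every iteration. Here the message count does not depend on $\sigma$.

We now turn to optimality. Put $x_0=0$. In a **zero-respecting** algorithm, each agent has a set of known coordinates, initially empty, and it queries or outputs only points supported on that set. It learns the support of each gradient it computes. On receiving a message, it learns all coordinates that the sender knew before that exchange. The output is held by some agent. Randomization, adaptivity, memory and message length are unrestricted. This class covers the updates of D-PSGD, NGC, gradient tracking, token methods and MGC.

For an integer $1\le r\le N/2$, the **spider** $G_{N,r}$ consists of $\lfloor N/r\rfloor$ paths whose first agents form a clique. Each path has $r$ agents, except that one also takes the remainder. Its diameter is at most $3r-2$, and it satisfies Assumption 3 with $p=1/(32r^2)$.

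**Theorem 4.5 (Lower bounds).** *Let $\epsilon^2\le cL\Delta$ and $\zeta\ge C\epsilon$. Suppose a zero-respecting algorithm on $G$ uses at most $K$ iterations and $M$ messages. Suppose its output is $\epsilon$-stationary on every problem, of any dimension, that satisfies Assumptions 1–2.*

*(a) On every connected graph,*

$$NK\ge c\,T_\epsilon B_\epsilon,\qquad KM\ge c\,T_\epsilon^2B_\epsilon .$$

*(b) On $G_{N,r}$, even if the algorithm is only required to solve noiseless problems,*

$$K\ge c\,rT_\epsilon,\qquad M+N\ge c\,T_\epsilon\min\{\sqrt{Nr},\ r\zeta/\epsilon\}.$$

The proof is in Appendix A.3. Take $r=\lfloor(D+2)/3\rfloor$ and $M\ge CN$. Under the hypotheses of Theorem 4.5, accuracy $\epsilon$ is then achievable on all $N$-agent graphs of diameter at most $D<N$ **if and only if**, up to absolute constants,

$$K\gtrsim T_\epsilon\Big(D+\frac{B_\epsilon}N\Big),\qquad M\gtrsim T_\epsilon\min\Big\{\sqrt{ND},\frac{D\zeta}\epsilon\Big\},\qquad KM\gtrsim T_\epsilon^2B_\epsilon .$$

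Spiders also show that the factor $\sqrt N\,p^{-1/4}$ in the message bound cannot be improved for $p\gtrsim N^{-2}$.

Theorem 4.4 is optimal in both budgets when $\zeta\ge C\sqrt N\epsilon$. Part (b) covers its message count and the term $DT_\epsilon$. For the remaining terms, Arjevani et al. (2023) prove that, under mean-square smoothness and for $\epsilon^2\le cL\Delta$, zero-respecting algorithms need $\Omega(\sigma L\Delta/\epsilon^3+\sigma^2/\epsilon^2)$ samples. This holds even if each sample is evaluated at several points, and the network draws at most $NK$ samples.

**Table 1.** Order of the cost of an $\epsilon$-stationary point. Here $\tau_{\rm hit}\ge N-1$ is the hitting time of the token's walk.

| Method | Iterations | Messages |
|---|---|---|
| NGC, as stated (vanishing $\zeta$, large $K$) | $T_\epsilon B_\epsilon/N$ | $\lvert E\rvert T_\epsilon B_\epsilon/N$ |
| Accelerated gossip with large batches (up to logs) | $T_\epsilon(p^{-1/2}+B_\epsilon/N)$ | $\lvert E\rvert p^{-1/2}T_\epsilon$ |
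| Amelie SGD | $T_\epsilon(D+B_\epsilon/N)$ | at least $NT_\epsilon$ |
| MC-SAG (Even, 2023; $\sigma=0$, up to logs) | $\tau_{\rm hit}T_\epsilon$ | $\tau_{\rm hit}T_\epsilon$ |
| MGC, any $S\le N$ | $T_\epsilon(D+B_\epsilon/S)$ | $N+T_\epsilon(H+S)$ |
| MGC with Assumption 4 | $T_\epsilon(D+\sqrt{B_\epsilon}/N)+B_\epsilon/N$ | $N+\sqrt{NR}\,T_\epsilon$ |

At $S=N$, Theorem 4.2 recovers the known guarantee of Amelie SGD. At $\sigma=0$, the bound $\sqrt{ND}\,T_\epsilon$ could also be obtained by routing PAGE along shortest paths. The advance is the exact frontier between these endpoints, and its collapse under Assumption 4.

## 5 Conclusion

We replaced the convergence guarantee of NGC by one that allows arbitrary heterogeneity and is optimal in iterations and messages jointly. Under bounded variance, a speedup $S$ costs $\Theta(S)$ messages per step. Under mean-square smoothness, cross-gradient differences remove this cost.

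The upper bounds concern MGC, which uses a root and a known graph, and we make no such claim for unmodified NGC. The lower bounds concern zero-respecting algorithms and $\zeta\ge C\epsilon$. The terms that depend on the topology are tight in the worst case and may be loose on a particular graph. The paper is theoretical and reports no experiments.

## A Appendix

### A.1 Proof of Lemma 4.1

**Lemma A.1.** *Any $b$ agents can be joined to $o$ by a tree of depth at most $4D$ with $O(\min\{bD,N^{1/3}(bR)^{2/3}\})$ edges.*

*Proof.* Use the farthest-point order of Gonzalez (1985). Put $y_0=o$. Let $y_k$ be a remaining target farthest from $\{y_0,\dots,y_{k-1}\}$, at distance $r_k\ge1$. Then $r_k$ is nonincreasing, and $y_0,\dots,y_k$ are pairwise at distance at least $r_k$.

Suppose $2^h\le r_k<2^{h+1}$, and let $k_0$ be the first index with $r_{k_0}<2^{h+1}$. Join $y_k$ to $\{y_0,\dots,y_{k_0-1}\}$ by a shortest path. Its length is at most $r_{k_0}<2^{h+1}\le2r_k$. As we follow these links toward $o$, the exponent $h$ strictly increases. Hence the union of the paths has radius at most $\sum_{2^h\le D}2^{h+1}\le4D$ about $o$.

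A breadth-first tree of the union has at most $\min\{N,2\sum_kr_k\}$ edges. Since $r_k\le D$, this is at most $\min\{N,2bD\}\le N^{1/3}(2bD)^{2/3}$.

Under Assumption 3, we claim that $r_k\le8(N/(pk))^{1/3}$. Put $t=\lfloor(r_k-1)/4\rfloor$. The claim is immediate if $t=0$. Otherwise, the balls of radius $2t$ about $y_0,\dots,y_k$ are disjoint. One of them, with center $y$, therefore has at most $N/(k+1)\le N/2$ agents. Define

$$\phi_i=\min\{1,\max\{0,\,2-\operatorname{dist}(i,y)/t\}\}.$$

This function equals one on at least $t$ agents and is supported on at most half of them. By Cauchy–Schwarz, $\sum_i(\phi_i-\bar\phi)^2\ge\|\phi\|^2/2\ge t/2$. It changes only across edges inside the ball, by at most $1/t$. Thus

$$\frac{pt}2\le\phi^\top(I-W)\phi=\frac12\sum_{i,j}w_{ij}(\phi_i-\phi_j)^2\le\frac N{2kt^2}.$$

The claim follows from $r_k\le4t+4\le8t$. Summing over $k\le b$ gives $O(b^{2/3}(N/p)^{1/3})=O(N^{1/3}(bp^{-1/2})^{2/3})$ edges. ∎

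**Error of a probe.** We have $\mathbb E\omega_i=1/N$ and $\sum_i\omega_i=1$. Let $u_i$ be the mean of agent $i$'s vector. Cluster $a$ contributes $n_a/N$ times the average of $u_i$ over $Q_a$, and the clusters are independent. So for any fixed vector $v$,

$$\mathbb E\Big\|\sum_i\omega_iu_i-\frac1N\sum_iu_i\Big\|^2\le\sum_a\Big(\frac{n_a}N\Big)^2\max_i\|u_i-v\|^2\le\frac2b\max_i\|u_i-v\|^2 .$$

Take $v=\nabla\mathcal F(x)$ for one model and $v=0$ for two. If $S=N$, then $\omega_i=1/N$ for all $i$ and this error is zero.

If one minibatch has variance at most $V$, the noise adds at most

$$\mathbb E\sum_{i:\,\omega_i>0}\frac{\omega_i^2V}{\lceil\omega_iB\rceil}\le\frac VB. \tag{1}$$

We can take $V=\sigma^2$ for one model and $V=4\sigma^2$ for two. Under Assumption 4, we can also take $V=L^2\|x-x'\|^2$ for two.

**Cost of a probe.** Every piece $Q$ of cluster $a$ satisfies $n_a/(2q_a)\le|Q|\le2n_a/q_a$. Hence $\omega_i\le2\lceil N/S\rceil/N\le4/S$, and each agent draws at most $1+4B/S$ minibatches.

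Join the first agent of each selected piece to $o$ by Lemma A.1. Within each selected piece, join consecutive agents by their paths in the fixed breadth-first tree. Over the whole list, these paths have total length at most $2N$. A piece with at least two agents has $q_a=\lceil N/S\rceil$, so it is selected with probability at most $2S/N$. The expected added length is therefore at most $4S$.

The union has radius at most $6D$ about $o$. Use a breadth-first tree of it. Each of its fewer than $N$ edges carries at most two vectors down and one up. This gives the bounds on iterations and messages. ∎

### A.2 Convergence Analysis

#### A.2.1 Bound for the Estimation Error

**Lemma A.2.** *Let $z_t$ be the error of the probe at step $t$, with all selections independent. Suppose that*

$$\mathbb E\|z_t\|^2\le a_jL^2\,\mathbb E\|x_t-x_{t-2^j}\|^2+s_j\ \text{ at level }j<J,\qquad \mathbb E\|z_t\|^2\le s_J\ \text{ at level }J,$$

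*and that $\sum_{j<J}4^ja_j\le24$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal F(x_t)\|^2\le\frac{12L\Delta}T+\sum_{j\le J}s_j .$$

*Proof.* Let $e_t=g_t-\nabla\mathcal F(x_t)$. At level $J$ we have $e_t=z_t$. At level $j<J$ we have $e_t=e_{t-2^j}+z_t$, and $z_t$ has mean zero given the past. Hence $\mathbb E\|e_t\|^2=\mathbb E\|e_{t-2^j}\|^2+\mathbb E\|z_t\|^2$.

Unrolling this recursion clears the lowest nonzero binary digits of $t$ one at a time. Each level therefore appears at most once. A step $u$ of level $j<J$ appears only for $t\in[u,u+2^j)$. Moreover,

$$\|x_u-x_{u-2^j}\|^2\le\eta^22^j\sum_{v=u-2^j}^{u-1}\|g_v\|^2,$$

and these ranges of $v$ are disjoint for distinct steps of level $j$. It follows that

$$\sum_t\mathbb E\|e_t\|^2\le\eta^2L^2\sum_{j<J}4^ja_j\sum_t\mathbb E\|g_t\|^2+T\sum_js_j\le\frac23\sum_t\mathbb E\|g_t\|^2+T\sum_js_j .$$

Smoothness gives

$$\mathcal F(x_{t+1})\le\mathcal F(x_t)-\frac\eta2\|\nabla\mathcal F(x_t)\|^2-\frac\eta2(1-\eta L)\|g_t\|^2+\frac\eta2\|e_t\|^2 .$$

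Sum over $t$, take expectations, and use $1-\eta L=5/6\ge2/3$. ∎

Below we take $T=\lceil72T_\epsilon\rceil$, so that $12L\Delta/T\le\epsilon^2/6$, and we arrange $\sum_js_j\le\epsilon^2/3$. The expected error with independent selections is then at most $\epsilon^2/2$.

By Markov's inequality, the redrawing rule of Section 3.2 conditions on an event of probability at least $1/2$. It thus at most doubles the expected error, and it turns an expected message bound into one that always holds.

At most $T2^{-j}$ steps $t\ge1$ have level $j$. Step $0$ and the final broadcast together use at most $4N$ messages.

#### A.2.2 Proof of Theorem 4.2

Put $B=1+90B_\epsilon$. For a top level $J$ with $4^J\le N$, set

$$b_j=\big\lceil4^j2^{(J-j)/4}\big\rceil\ \ (j\le J),\qquad S_j=S,\ \ B_j=2^{j/2}B\ \ (j<J),\qquad B_J=B .$$

Note that $b_j\le4^J\le N$. Lemma 4.1 allows $a_j=2/b_j$. Since $\sum_{m\ge1}2^{-m/4}<6$, we get $\sum_j4^ja_j\le12$. The noise contributes at most $15\sigma^2/B\le\epsilon^2/6$ to $\sum_js_j$.

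In both tunings below $S_J\ge S$. Since $\sum_j2^{-j}B_j=O(B)$, the algorithm takes $O(T(D+B/S))$ iterations. A probe draws at most $B_j$ minibatches plus one per selected agent, which gives the minibatch bound. It remains to choose the top level.

*First tuning.* Take $J=J_0:=\lfloor\log_4(N/R)\rfloor$ and $S_J=N$. The top level then has no heterogeneity error. We have $b_jR/N\le2\cdot2^{-7(J_0-j)/4}$ and $N2^{-J_0}\le2\sqrt{NR}$. Therefore

$$\sum_{j<J_0}2^{-j}N^{1/3}(b_jR)^{2/3}\le2N2^{-J_0}\sum_{j<J_0}2^{-(J_0-j)/6}=O(\sqrt{NR}). \tag{2}$$

The top level costs at most $3N2^{-J_0}$ messages per step on average. Hence $M=O(N+T(\sqrt{NR}+S))$.

*Second tuning, for $\zeta<\infty$.* Let $J\ge0$ be the least integer with $4^J\ge12\zeta^2/\epsilon^2$, so that $2^J=O(1+\zeta/\epsilon)$. If $4^J>N$, then $\sqrt{NR}=O(D(1+\zeta/\epsilon))$ and the first tuning suffices.

Otherwise take $S_J=S$. The heterogeneity error at the top level is at most $2\zeta^2/4^J\le\epsilon^2/6$. Also

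$$\sum_{j\le J}2^{-j}b_jD\le2D\,2^J\sum_{j\le J}2^{-3(J-j)/4}=O\big(D(1+\zeta/\epsilon)\big).$$

Hence $M=O(N+T(D(1+\zeta/\epsilon)+S))$. The cheaper of the two tunings proves the theorem. ∎

#### A.2.3 Proof of Corollary 4.3

Let $C_0$ be the constant in Theorem 4.2. Let $\epsilon^2$ be a large constant times the expression in the corollary. If $\epsilon^2>L\Delta$, output $x_0$, for which $\|\nabla\mathcal F(x_0)\|^2\le2L\Delta$.

Otherwise, the four terms of the expression make the respective ratios

$$\frac{T_\epsilon B_\epsilon}{NK},\qquad\frac{DT_\epsilon}K,\qquad\frac{T_\epsilon^2B_\epsilon}{KM},\qquad\frac{HT_\epsilon}M$$

smaller than any prescribed absolute constant. So $S=\max\{1,2C_0T_\epsilon B_\epsilon/K\}$ is at most $N$. With this $S$, Theorem 4.2 uses at most $C_0DT_\epsilon+K/2\le K$ iterations. Its number of messages is at most

$$C_0\big(N+T_\epsilon(H+1)+2C_0T_\epsilon^2B_\epsilon/K\big)\le M .\qquad∎$$

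#### A.2.4 Proof of Theorem 4.4

Let $J\ge J_0$ be the least integer with $4^J\ge4B_\epsilon$. Then $4^J\le\max\{N,16B_\epsilon\}$. Choose

$$b_j=S_j=B_j=\big\lceil4^j2^{(J_0-j)/4}\big\rceil\quad(j<J_0),$$

$$b_j=1,\quad S_j=N,\quad B_j=4^j2^{(J-j)/4}\quad(J_0\le j\le J).$$

Apply Lemma 4.1, using $V=L^2\|x-x'\|^2$ in (1). We may take $a_j=3/b_j$ for $j<J_0$, and $a_j=1/B_j$ for $J_0\le j<J$. Thus $\sum_j4^ja_j\le18+6=24$. All $s_j$ vanish except $s_J=\sigma^2/4^J\le\epsilon^2/4$, so Lemma A.2 gives the accuracy.

For $j<J_0$ we have $S_j=b_j\le N^{1/3}(b_jR)^{2/3}$. By (2), these levels cost $O(T\sqrt{NR})$ messages. After step $0$, the other levels cost at most $3NT\sum_{j\ge J_0}2^{-j}=O(T\sqrt{NR})$.

A probe below level $J_0$ takes $O(D)$ iterations. The total number of iterations is therefore

$$O\Big(TD+\frac{4^J}N+\frac TN\sum_{j=J_0}^J2^{-j}B_j\Big)=O\Big(TD+\frac{4^J}N+\frac{T2^J}N\Big).$$

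Substituting the bound on $4^J$ completes the proof. ∎

### A.3 Proof of Theorem 4.5

The construction builds on the zero-chains of Carmon et al. (2020), and on the Bernoulli oracle and smooth progress indicator of Arjevani et al. (2023). Splitting a chain between distant agents follows Scaman et al. (2017) and Lu and De Sa (2021). Spreading each link over many coordinates is in the spirit of Peng et al. (2026). All the properties we need are proved here.

#### A.3.1 The Hard Instance

Let $A_1,\dots,A_k$, with $k\ge2$, be sets of $s\ge N/(8k)$ agents each, pairwise at distance at least $r\ge1$. Put $\kappa=N/(s\sqrt k)\le8\sqrt k$. The variable $x$ consists of $n$ blocks $x_1,\dots,x_n\in\mathbb R^k$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Phi(y)=\pi/2+\arctan y$. Set $\Gamma_0=1$ and, for $1\le t\le n$,

$$\Gamma_t=\psi\Big(\frac4k\sum_a\psi(\sqrt k\,x_{t,a})-2\Big),\qquad P_t=\frac1k\sum_a\Phi(\sqrt k\,x_{t,a}),\qquad m_t=\Gamma_{t-1}\prod_{u=t}^n(1-\Gamma_u).$$

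Define

$$\mathcal F(x)=-\sum_{t=1}^n\Gamma_{t-1}P_t+\frac12\sum_{t,a}\min\{x_{t,a},0\}^2,\qquad h_a(x)=\sum_{t=1}^nm_t\sin x_{t,a}.$$

With $\xi\sim\mathrm{Bernoulli}(q)$, let

$$F_i(x;\xi)=\mathcal F(x)+\sum_a\Big(\frac1{\sqrt k}-\frac\xi q\,\kappa\,\mathbf 1\{i\in A_a\}\Big)h_a(x).$$

Since $s\kappa/N=1/\sqrt k$, the means $f_i$ average to $\mathcal F$. Call a block *open* at $x$ if more than $k/2$ of its entries are nonzero. Block $0$ always counts as open.

**Lemma A.3.** *There is an absolute constant $C_1$ such that the following hold.*

1. *$\mathcal F(0)-\inf\mathcal F\le\pi n$. If block $n$ is not open at $x$, then $\|\nabla\mathcal F(x)\|\ge1/4$.*
2. *Each $f_i$ is $C_1\sqrt k$-smooth, and $\|\nabla f_i-\nabla\mathcal F\|\le C_1\sqrt k$. The gradient variance is at most $C_1^2k(1-q)/q$.*
3. *Let $t-1$ be the last open block at $x$. If $u\ge t$ and $x_{u,a}=0$, then $\partial_{u,a}F_i(x;\xi)=0$ unless $u=t$, $i\in A_a$ and $\xi=1$.*

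*Proof.* (1) The gap bound follows from $0\le\Gamma_{t-1}P_t\le\pi$. If block $n$ is not open, then $\Gamma_n=0$. Let $t$ be the first index with $\Gamma_t<1$. Then $\Gamma_{t-1}=1$, and more than $k/4$ indices $a$ have $y=\sqrt k\,x_{t,a}<1$. The gate $\Gamma_t$ is nondecreasing in each entry and all $P_u$ are positive. For these indices, therefore,

$$-\partial_{t,a}\mathcal F\ge\frac{\Phi'(y)+\max\{-y,0\}}{\sqrt k}\ge\frac1{2\sqrt k}.$$

Summing the squares gives $\|\nabla\mathcal F\|^2\ge1/16$.

(2) The values, gradient norms and Hessian operator norms of $\Gamma_t$ and $P_t$ are bounded by absolute constants. The first sum in $\mathcal F$ has a block-tridiagonal Hessian, and the second sum is $1$-smooth. So $\mathcal F$ is $O(1)$-smooth. The coefficients of the $h_a$ in $f_i$ have absolute sum at most $9\sqrt k$. It therefore suffices to bound $\nabla h_a$ and $\nabla^2h_a$ by absolute constants.

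Let $\beta_u\sim\mathrm{Bernoulli}(\Gamma_u)$ be independent for $0\le u\le n$, and let $\theta=1+\max\{u:\beta_u=1\}$. Put $\varphi(\beta,x)=\sin x_{\theta,a}$ if $\theta\le n$, and $\varphi=0$ otherwise. Since $\Pr(\theta=t)=m_t$, we have $h_a=\mathbb E\varphi$.

Consider any function $\chi(\beta)$ with $|\chi|\le1$. Its mean is multilinear in $\Gamma_1,\dots,\Gamma_n$. Write $\partial_u$ for the derivative in $\Gamma_u$, and put $\nu_u=\Gamma_u(1-\Gamma_u)$. Then $|\partial_u\mathbb E\chi|\le2$. The variables $\beta_u-\Gamma_u$ and their pairwise products are orthogonal, so Bessel's inequality gives

$$\sum_u\nu_u(\partial_u\mathbb E\chi)^2+\sum_{u<v}\nu_u\nu_v(\partial_u\partial_v\mathbb E\chi)^2\le1. \tag{3}$$

Both $\Gamma_u$ and $1-\Gamma_u$ are nonnegative with bounded Hessian, so $\|\nabla\Gamma_u\|^2\le C\nu_u$. Let dots denote derivatives in $x$ along a unit vector with blocks $e_u$. Then

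$$|\dot\Gamma_u|\le C\sqrt{\nu_u}\,\|e_u\|,\qquad|\ddot\Gamma_u|\le C\|e_u\|^2,\qquad|\varphi|,|\dot\varphi|,|\ddot\varphi|\le1 .$$

The chain rule gives

$$\dot h_a=\mathbb E\dot\varphi+\sum_u\dot\Gamma_u\,\partial_u\mathbb E\varphi,$$

$$\ddot h_a=\mathbb E\ddot\varphi+2\sum_u\dot\Gamma_u\,\partial_u\mathbb E\dot\varphi+\sum_u\ddot\Gamma_u\,\partial_u\mathbb E\varphi+2\sum_{u<v}\dot\Gamma_u\dot\Gamma_v\,\partial_u\partial_v\mathbb E\varphi .$$

The sum containing $\ddot\Gamma_u$ is at most $2C\sum_u\|e_u\|^2=2C$ in absolute value. The other sums are $O(1)$ by Cauchy–Schwarz and (3).

(3) For $u\ge t$, the gate $\Gamma_u$ is at its minimum $0$, so $\nabla\Gamma_u=0$. Also $m_u=\Gamma_{u-1}$. At $x_{u,a}=0$ we get $\partial_{u,a}\mathcal F=-\Gamma_{u-1}/\sqrt k$ and $\partial_{u,a}h_{a'}=\Gamma_{u-1}\mathbf 1\{a'=a\}$. Hence

$$\partial_{u,a}F_i=-\frac\xi q\,\kappa\,\Gamma_{u-1}\mathbf 1\{i\in A_a\}.$$

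Finally, $\Gamma_{u-1}=0$ for $u>t$. ∎

**Scaling.** Replace $F_i(x;\xi)$ by $8\epsilon\lambda F_i(x/\lambda;\xi)$, where $\lambda=8C_1\sqrt k\,\epsilon/L$. Take

$$n=\Big\lfloor\frac{T_\epsilon}{64\pi C_1\sqrt k}\Big\rfloor. \tag{4}$$

The scaled $f_i$ are $L$-smooth, and the gap is at most $\Delta$. Assumption 2 holds provided that

$$8C_1\sqrt k\,\epsilon\le\zeta,\qquad 64C_1^2k\epsilon^2\,\frac{1-q}q\le\sigma^2 . \tag{5}$$

If block $n$ is not open at $\hat x$, then $\|\nabla\mathcal F(\hat x)\|^2\ge4\epsilon^2$. So when $n\ge1$, block $n$ is open at an $\epsilon$-stationary output with probability at least $3/4$.

#### A.3.2 Phases

Put $\tau_0=0$. Let $\tau_t$ be the first iteration at whose end some agent knows more than $k/2$ coordinates of some block $u\ge t$. By Lemma A.3(3), two facts hold up to and including iteration $\tau_t$:

- No coordinate of a block beyond $t$ is known to any agent.
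- An agent can learn coordinate $(t,a)$ from a gradient only if it lies in $A_a$, draws $\xi=1$, and queries a point at which block $t-1$ is open.

In particular, no coordinate of block $t$ is known at the end of iteration $\tau_{t-1}$, and $\tau_t>\tau_{t-1}$ whenever $\tau_{t-1}$ is finite.

*Phase $t$* consists of the iterations in $(\tau_{t-1},\tau_t]$. Let it have $K_t$ iterations and $M_t$ messages. An algorithm as in Theorem 4.5 completes all $n$ phases with probability at least $3/4$.

#### A.3.3 Proof of Part (a)

Take $k=2$, $r=1$, and any two disjoint sets of $\lfloor N/2\rfloor$ agents. Put $1/q=1+B_\epsilon/(128C_1^2)$. Then (5) holds, and (4) gives $n-1\ge cT_\epsilon$.

For $t\ge2$, call a minibatch drawn during phase $t$ a *trial* if its agent already knows both coordinates of block $t-1$. Let $Z_t$ be the number of trials in phase $t$. We claim that

$$Z_t\le K_t(M_{t-1}+M_t). \tag{6}$$

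Fix an agent $i$ and an index $a$ with $i\notin A_a$. After iteration $\tau_{t-2}$, agent $i$ knows no coordinate $(u,a)$ with $u\ge t-1$. While this remains true, no block $u\ge t-1$ is open at its queries. By Lemma A.3(3), its own gradients then cannot reveal such a coordinate. So an agent that makes a trial has received a message in phase $t-1$ or $t$. Each agent draws at most one minibatch per iteration, which proves (6).

Phase $t$ cannot end without a trial that has $\xi=1$. Order the trials by iteration and then by agent. Whether a draw is a trial is determined before it is made. Call a phase *short* if it is completed with fewer than $1/(2q)$ trials. By a union bound over these first trials, each phase is short with probability at most $1/2$.

By Markov's inequality, with probability at least $1/3$, fewer than $3(n-1)/4$ of the phases $2,\dots,n$ are short. Since $1/3+3/4>1$, there is a run that has this property and completes all phases. In that run, at least $(n-1)/4$ phases have $Z_t\ge1/(2q)$. Therefore $NK\ge(n-1)/(8q)$. By (6) and Cauchy–Schwarz,

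$$\frac{n-1}{4\sqrt{2q}}\le\sum_{t=2}^n\sqrt{K_t(M_{t-1}+M_t)}\le\sqrt{2KM}.$$

Hence $KM\ge(n-1)^2/(64q)$. Both claims follow from $1/q\ge cB_\epsilon$. ∎

#### A.3.4 Proof of Part (b)

Take $q=1$, so that the problem is noiseless. The spider has $\ell=\lfloor N/r\rfloor\ge N/(2r)$ paths. Call the last $\lceil r/2\rceil$ agents of a path its *tip*. Distinct tips are at distance at least $2\lfloor r/2\rfloor+1\ge r$. For $2\le k\le\ell$, form each $A_a$ from its own $\lfloor\ell/k\rfloor$ tips. Then $s\ge\ell r/(4k)\ge N/(8k)$, as required.

Consider the agent that completes phase $t$. Messages sent during this phase link it to $k'>k/2$ of the sets $A_a$, and $k'\ge2$. Walk around a spanning tree of the edges used by these links. The walk has length at most $2M_t$ and visits $k'$ agents that are pairwise at distance at least $r$. Hence $M_t\ge kr/4$.

One of these sets is at distance at least $r/2$ from the agent. A coordinate travels at most two edges per iteration, so $K_t\ge r/4$. Summing over the phases,

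$$K\ge\frac{nr}4,\qquad M\ge\frac{nkr}4 .$$

The choice $k=2$ gives $K\ge crT_\epsilon$.

For the messages, take $k=\min\{\ell,\lfloor\zeta^2/(8C_1\epsilon)^2\rfloor\}$. This is at least $2$ and satisfies (5). Since $kr\le N$, equation (4) gives

$$M+N\ge\frac{(n+1)kr}4\ge c\,T_\epsilon\,r\sqrt k\ge c'\,T_\epsilon\min\{\sqrt{Nr},\,r\zeta/\epsilon\}.$$

This also holds trivially when $n=0$. ∎

#### A.3.5 The Mixing Matrix of the Spider

Give each path edge weight $1/4$ and each clique edge weight $1/(4\ell)$, and put the remaining weight on the diagonal. The diagonal entries are at least $1/2$, so $W$ is positive semidefinite.

For $\phi\in\mathbb R^N$, let $\mu$ be its mean over the clique. Every path has at most $2r$ agents. Comparing each agent with the first agent of its path and applying Cauchy–Schwarz gives

$$\sum_i(\phi_i-\bar\phi)^2\le\sum_i(\phi_i-\mu)^2\le8r^2\sum_{\text{path edges}}(\phi_i-\phi_j)^2+\frac{4r}\ell\sum_{\text{clique edges}}(\phi_i-\phi_j)^2\le32r^2\,\phi^\top(I-W)\phi .$$

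Thus Assumption 3 holds with $p=1/(32r^2)$. ∎
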